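# Tight Bounds on Pure Dynamic Programming for Local Access Network Design with Polynomially Large Capacities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Local Access Telecommunication Network (LATN) Design problem asks for a cheapest partition of a tree with $n$ non-root nodes into subtrees. Each subtree is served by a concentrator of one of $m$ capacities, the largest being $H$. Cho solved this problem in $O(n^2H)$ time, whereas its subproblem, the Tree Knapsack Problem, takes only $O(nH)$ time. We ask how much of the extra factor $n$ is unavoidable for pure dynamic programs, that is, fixed sequences of minimizations and additions. Let $\mu=\min\{n,\sqrt n+m\}$. For every constant $C$ and $n\mu\le H\le n^C$, we prove that $\Theta(n\mu H)$ operations are necessary and sufficient in the worst case. In this range, the complexity is therefore $\Theta(n^{3/2}H)$ for a fixed number of capacities, and Cho's bound is optimal for $m\ge n$. The lower bounds use no complexity hypothesis and hold when all cables have the same unit cost. For $H\le n^{3/2}$ we prove a lower bound of $\Omega(nH^{4/3})$, which our upper bound does not match in general.

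## 1 Introduction

A local access network connects customers to a switching center along a tree. Planners can reduce its cable cost by installing concentrators of limited capacity. Under the usual routing restrictions, the nodes served by one concentrator form a subtree. The LATN Design problem is to choose these subtrees and their concentrators at minimum total cost.

Cho [2] solved the problem in $O(n^2H)$ time by implementing Shaw's Limited Column Generation procedure. Flippo, Kolen, Koster and van de Leensel [4] gave an $O(nH^2)$ dynamic program that also handles more general costs. The basic subproblem is the Tree Knapsack Problem (TKP), which can be solved in $O(nH)$ time by the methods of Johnson and Niemi [8] and of Cho and Shaw [3]. Kumabe, Maehara and Sin'ya [13] solved the TKPs rooted at all nodes of a tree in $O(nH\log n)$ total time. One might therefore expect the whole design problem to cost little more than one TKP.

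We study this question for pure dynamic programs, also called tropical circuits. Lower bounds in this model go back to Jerrum and Snir [7] and are surveyed by Jukna [9]. Later work includes Korhonen [12], Kluk and Nederlof [10], and Hertrich and Stargalla [5]. Komarath, Pandey and Rahul [11] obtained exact polynomial exponents for monotone circuits computing homomorphism polynomials. From this literature we take the method of decomposing a program into product sets and bounding the number of solutions in each set.

The main result of this paper is that the expectation above is false for pure dynamic programs. With a single concentrator capacity and $n^{3/2}\le H\le n^C$, they need $\Omega(n^{3/2}H)$ operations. With $m$ capacities and $n\min\{m,n\}\le H\le n^C$, they need $\Omega(nH\min\{m,n\})$ operations. A refinement of the known recursions matches the larger of the two bounds where both apply.

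The difficulty comes from cable costs that are proportional to traffic. When a concentrator moves along a path, it approaches the customers on one side and recedes from those on the other. A program may still share a table entry among several locations, since overestimating some solutions does no harm. We show, however, that the pairs of a location and a load for which a shared entry is exact must form a monotone staircase. This limits the amount of sharing.

Section 2 defines the problem and the model, and Section 3 gives the upper bound. In Section 4 we construct the hard networks. Section 5 decomposes an arbitrary program for these networks, and Section 6 derives the lower bounds.

## 2 Problem Description

A *network* consists of a tree on the nodes $0,1,\dots,n$ rooted at $0$, integer capacities $h^1<\dots<h^m$, and integer demands $0\le d_j\le h^m$ with $d_0=0$. Junction nodes with zero demand are allowed. We write $T(i)$ for the subtree formed by $i$ and its descendants. Arc $i$ leads from the parent of $i$ to $i$, and arc $-i$ is its reverse.

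A solution partitions the tree into subtrees, called *clusters*. Each cluster has a *center* $i$ among its nodes and a *module* $t$. Its *load* $h$ is its total demand and must satisfy $h\le h^t$. The cluster containing $0$ has center $0$. As in [2], a cluster costs

$$\hat F_i^t+\hat c_i h+\sum_e (F_e+c_e\,\ell_e). \tag{2.1}$$

Here $e$ runs over the arcs of the cluster directed away from $i$, and $\ell_e$ is the demand of the cluster lying beyond $e$. All costs $\hat F_i^t,\hat c_i,F_e,c_e$ are nonnegative. The objective is to minimize the sum of the cluster costs.

A *pure dynamic program* for a network is a fixed sequence of steps. Each step is an *input*, or the minimum of two earlier steps, or the sum of two earlier steps. An input is any linear form in the costs with integer coefficients of either sign. The last step must equal the optimal value for all nonnegative costs. The *size* of the program is its number of minimizations and additions. The program may depend arbitrarily on the network.

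Let $DP(n,H,m)$ be the least size that suffices for every network with at most $n$ non-root nodes and at most $m$ modules, all of capacity at most $H$. We fix an integer $C\ge2$. The constants in our lower bounds depend only on $C$.

**Theorem 1.** *Let $\mu=\min\{n,\sqrt n+m\}$. If $n\mu\le H\le n^C$ and $n$ is sufficiently large, then $DP(n,H,m)=\Theta(n\mu H)$.*

The proof is completed in Section 6.

## 3 Tree Partitioning Recursion and the Upper Bound

We use the two kinds of tables familiar from [4] and evaluate them with the depth-first technique of [3, 8]. A *table* is indexed by $0,\dots,H$. Whether an entry is $+\infty$ will depend only on the network, so such entries can be omitted from the program. For tables $a,b$ and a linear form $\lambda$, put

$$(a\oplus b)(h)=\min_y\{a(h-y)+b(y)\},\qquad (a\ominus b)(h)=\min_y\{a(h+y)+b(y)\},$$

and $a^\lambda(h)=a(h)+\lambda h$.

A *piece at $v$* is one of the following:

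- the node $v$ alone;
- a *branch*, consisting of $T(u)$ and the edge $vu$ for a child $u$ of $v$;
- the union of two disjoint pieces at $v$.

We assemble each $T(v)$ by adding its branches to $v$ one at a time. At the root, we first unite all the branches. Let $|P|$ be the number of nodes of a piece $P$. A branch at $v$ does not contain $v$.

For a piece $P$ at $v$, let $f_P(h)$ be the least cost incurred in $P$ when the cluster through $v$ has its center outside $P$ and has demand $h$ inside $P$. Let $g_P(h)$ be the least cost incurred in $P$ when that cluster has its center in $P$ and also serves $h$ outside units at $v$. By (2.1), these tables obey the following rules.

1. (Node) $f_P(d_v)=0$, the other entries of $f_P$ are infinite, and
$$g_P(h)=\min\{\hat F_v^t+\hat c_v(h+d_v): h+d_v\le h^t\}.$$
2. (Branch over $Q=T(u)$) $g_P=F_{-u}+g_Q^{c_{-u}}$ and $f_P=F_u+f_Q^{c_u}$, except that $f_P(0)=\min\{F_u+f_Q(0),\,g_Q(0)\}$.
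3. (Union $P=Q\cup R$) $f_P=f_Q\oplus f_R$ and $g_P=\min\{g_Q\ominus f_R,\ g_R\ominus f_Q\}$.

The optimal value is $(g_{\{0\}}\ominus f_R)(0)$, where $R$ is the union of the branches at $0$. Rules 1 and 2 take $O(H)$ operations each.

**Lemma 3.1.** *Suppose that the tables of all pieces within $P$ are known, and let $a$ be any table.*

*(i) The tables $a\oplus f_P^\lambda$ and $a\ominus f_P^\lambda$ can be computed in $O(|P|H)$ operations.*

*(ii) The table $g_P\ominus a$ can be computed in $O(|P|(|P|+m)H)$ operations.*

Proof: (i) Let $\circ$ denote either operation. For a node, shift $a$ by $d_v$ and add $\lambda d_v$. For a branch, take $\min\{a+g_Q(0),\ F_u+a\circ f_Q^{\lambda+c_u}\}$. For a union, take $(a\circ f_Q^\lambda)\circ f_R^\lambda$. Each of the $O(|P|)$ pieces is visited once.

(ii) For a node, the entry at $h$ is

$$\min_t\Big\{\hat F_v^t+\hat c_v(h+d_v)+\min_{y\le h^t-h-d_v}a^{\hat c_v}(y)\Big\}.$$

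With prefix minima, all entries take $O(mH)$ operations. For a branch, take $F_{-u}+(g_Q\ominus a^{c_{-u}})^{c_{-u}}$. For a union, take

$$\min\{g_Q\ominus(a\oplus f_R),\ g_R\ominus(a\oplus f_Q)\},$$

where the inner products cost $O(|P|H)$ by (i). Each piece within $P$ receives one recursive call of this kind, which gives the bound. □

Let $\theta=\lceil\sqrt{\min\{n,H\}}\,\rceil$. We evaluate Rule 3 as follows.

**Algorithm 1.** Merge$(Q,R)$, where $|Q|\le|R|$;

```
begin
  if |Q| + |R| ≤ θ then
    compute all three products by Lemma 3.1(i);
  else if |Q| ≤ θ then
    compute f_R ⊕ f_Q and g_R ⊖ f_Q by Lemma 3.1(i) applied to Q;
    compute g_Q ⊖ f_R by Lemma 3.1(ii) applied to Q;
  else
    compute all three products by Lemma 3.1(i) if n ≤ H,
    and from their definitions otherwise;
  end if
end
```

**Theorem 2.** *For all $n,H,m$, we have $DP(n,H,m)=O\big(nH\min\{n,\ m+\sqrt{\min\{n,H\}}\}\big)$.*

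Proof: There are $O(n)$ unions. Using Lemma 3.1(i) at all of them gives $O(n^2H)$.

With Algorithm 1, the unions of the first kind cost $O(n\theta H)$ in total. In a union of the second kind, $Q$ is a maximal piece of size at most $\theta$. These pieces are disjoint, so such unions cost $O(n(\theta+m)H)$ in total. At most $(n+1)/\theta$ unions have both parts larger than $\theta$. Each of them costs $O(H\min\{n,H\})=O(\theta^2H)$. □

## 4 Constructing the Hard Networks

Put $D=10C$ and $k=5D$. The customers with positive demand will be leaves, called *items*. Each item belongs to one of $N$ *slots* $\sigma=0,\dots,N-1$. The slots are divided into three *groups* $A,B,L$, where $|A|=|B|=k$ and $|L|$ is either $k$ or $1$. Set

$$\kappa=(3k)^2(3k+1)2^{3k},\qquad U=\lfloor H/\kappa\rfloor,\qquad K=N2^N,\qquad Z=NU.$$

An item of slot $\sigma$ has demand $Z(K+2^\sigma)+\omega$, where $\omega\in\{0,\dots,U-1\}$ is its *offset*. The capacities are

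$$h^t=Z(NK+2^N-1)+\tau_t,\qquad 0\le\tau_t<Z. \tag{4.1}$$

Thus $h^t<Z(N+1)K\le H$. The offsets and the numbers $\tau_t$ are chosen in Section 6.

**Lemma 4.1.** *A set of items has total demand $h^t$ if and only if it contains exactly one item of each slot and its offsets sum to $\tau_t$.*

Proof: Sufficiency is immediate. More than $N$ items have demand above $Z(N+1)K$. Fewer than $N$ items have demand at most $(N-1)Z(K+2^N)<ZNK$. A set of demand $h^t$ therefore has exactly $N$ items.

Their offsets sum to less than $Z$. Hence the offsets sum to $\tau_t$ and the numbers $2^\sigma$ sum to $2^N-1$. A sum of $N$ powers of two with a repeated term has fewer than $N$ ones in binary, so the slots are distinct. □

The tree has three parameters $J,r,p$.

1. Node $1$ is the only child of the root. The items of group $A$ are attached to it.
2. There are $J$ *spines*. Each is a path of $r$ nodes whose first node is attached to node $1$. Items of group $B$ are attached to the last node of each spine.
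3. The $v$-th node of spine $j$ carries a *side path* $(j,v)$ of $p+1$ further nodes. The first $p$ of them are the *sites* $(j,v,w)$, $w=1,\dots,p$. Items of group $L$ are attached to the last one.

An edge joining a spine to node $1$, or a side path to its spine, is a *toll edge*.

A *plan* $s$ consists of a site $(j,v,w)$, a module $t$, and one item of each slot, with total demand $h^t$. Its $B$-items must come from spine $j$, and its $L$-items from side path $(j,v)$. Let $\alpha,\beta,\gamma$ be its demands in the groups $A,B,L$. The sum over its items of demand times distance to the site is

$$\Phi(s)=(v+w+1)\alpha+(r-v+w+1)\beta+(p-w+2)\gamma. \tag{4.2}$$

We regard the pairs (site, module) as the elements of one more slot, denoted by $*$. We introduce a real variable for each element of each slot and collect these variables in a vector $x$. Let $\chi(s)$ be the incidence vector of the $N+1$ elements of $s$.

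Given $x$, $\lambda\ge0$ and $M$, we assign costs as follows:

$$\begin{array}{ll}
c_e=\lambda & \text{on every arc},\\
F_e=M+x_a & \text{on both arcs of the edge of item } a,\\
F_e=M & \text{on both arcs of a toll edge},\\
F_e=0 & \text{on all other arcs},\\
\hat c_i=0,\quad \hat F_i^t=\big((N+4)h^t-N-3\big)M+x_{i,t} & \text{if } i \text{ is a site},\\
\hat c_i=(N+4)M,\quad \hat F_i^t=0 & \text{otherwise}.
\end{array}\tag{4.3}$$

**Lemma 4.2.** *Suppose that a plan exists. For fixed $x$ and $\lambda\ge0$ and all sufficiently large $M$, the costs (4.3) are nonnegative and the optimal value is*

$$\Big((N+4)\sum_i d_i-1\Big)M+\psi(x,\lambda),\qquad \psi(x,\lambda)=\min_{\text{plans } s}\{\chi(s)\cdot x+\lambda\Phi(s)\}. \tag{4.4}$$

Proof: Nonnegativity is clear. Define the *excess* of a cluster as the coefficient of $M$ in its cost minus $N+4$ times its load. For large $M$, an optimal solution minimizes the total excess.

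Consider a cluster with $a$ item edges and $b$ toll edges. If its center is not a site, its excess is $a+b\ge0$. If its center is a site, with module $t$ and load $h$, its excess is

$$(N+4)(h^t-h)+a+b-N-3.$$

This is positive when $h<h^t$. When $h=h^t$, Lemma 4.1 gives $a=N$. The cluster then contains $A$-items and hence node $1$, so $b\ge2$. Its excess is $b-3\ge-1$. Equality holds exactly when it enters only one spine and one side path, that is, when it is the cluster of a plan.

Only one cluster contains node $1$, so the total excess is at least $-1$. A solution attaining $-1$ consists of the cluster of a plan $s$ and of clusters that have no item edge, no toll edge and no site as center. The part of its cost not involving $M$ is $\chi(s)\cdot x+\lambda\Phi(s)$.

Every plan extends to such a solution. Make each unused side path a cluster centered at its last node, and make all other remaining nodes singletons. □

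## 5 Decomposing a Dynamic Program

In this section, vectors have one coordinate for each variable in $x$ and a last coordinate for $\lambda$. A vector is *valid* if it equals $(\chi(s),\varphi)$ for some plan $s$ and some $\varphi\ge\Phi(s)$.

A *box* is a triple $(X_0,X_1,X_2)$ of nonempty sets of integer vectors with nonnegative $x$-coordinates, such that every vector in $X_0+X_1+X_2$ is valid. It *covers* the plan $s$ if $(\chi(s),\Phi(s))\in X_0+X_1+X_2$.

The coordinates of any one slot sum to $1$ in every valid vector. Their sum is therefore constant on each $X_i$, and it is $1$ on one of the three sets and $0$ on the others. So a box partitions the slots into sets $Y_0,Y_1,Y_2$, and each vector in $X_i$ selects one element from each slot in $Y_i$. We always number the sets so that $*\in Y_0$.

A set of slots is *rich* if it contains at least $2D$ slots from each of two different groups. A box is *critical* if $Y_1\cup Y_2$ is rich but neither $Y_1$ nor $Y_2$ is rich.

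**Lemma 5.1.** *If a network of Section 4 with at least one plan has a pure dynamic program of size $S$, then its plans can be covered by $O(NS)$ critical boxes.*

Proof: *Step 1: Eliminating $M$.* Substitute (4.3) into the inputs. By induction, for fixed $(x,\lambda)$ and large $M$, each step $u$ has a value $a_uM+b_u(x,\lambda)$, where $a_u$ does not depend on $(x,\lambda)$.

Delete $M$ from the inputs. Whenever the two operands of a minimization have different coefficients $a_u$, replace it by the operand with the smaller coefficient. The new steps compute the functions $b_u$. By Lemma 4.2, the last step computes $\psi(x,\lambda)$ for all real $x$ and all $\lambda\ge0$.

*Step 2: The vectors produced.* Associate a finite set $\Pi(u)$ of integer vectors with each step. An input has its coefficient vector. A minimization has the union of the sets of its operands, and an addition has their Minkowski sum. The value of $u$ is then $\min_{z\in\Pi(u)}z\cdot(x,\lambda)$. Let $\Pi$ be the set of the last step.

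Every $z\in\Pi$ satisfies $z\cdot(x,\lambda)\ge\psi(x,\lambda)$ for all $x$ and all $\lambda\ge0$. By the separation theorem, $z$ is a convex combination of the vectors $(\chi(s),\Phi(s))$ plus a nonnegative multiple of the last unit vector. Its $x$-part is integral, and the $\chi(s)$ are distinct 0–1 vectors. The combination therefore uses a single plan, and $z$ is valid.

Conversely, $\Pi$ contains $(\chi(s),\Phi(s))$ for every plan $s$. Indeed, at $\lambda=1$ and $x=-\rho\chi(s)$ with $\rho$ large, no other valid vector attains $\psi$.

*Step 3: Normalizing the inputs.* Delete all steps on which the last step does not depend. Let $e_u$ be the coordinatewise minimum of the $x$-parts in $\Pi(u)$, and compute $u-e_u\cdot x$ in place of each step $u$.

Each old input becomes a multiple of $\lambda$, and additions need no correction. At a minimization $u$, we first add the input $(e_{u'}-e_u)\cdot x$ to each operand $u'$. At the last step $u$, we add $e_u\cdot x$ back. The set $\Pi$ is unchanged, and all inputs now have nonnegative $x$-coefficients.

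Each input is a summand of a valid vector, so its $x$-coefficients sum to at most $N+1$. Split it into inputs whose $x$-coefficients sum to at most $1$. The program now has size $O(NS)$.

*Step 4: Finding the boxes.* A *derivation* is the tree obtained by unfolding the program from its last step, following one operand of each minimization and both operands of each addition. We suppress the minimizations. The vectors in $\Pi$ are exactly the sums of the leaves of derivations.

For an addition $u=u'+u''$, let $X(u)$ consist of the sums of the leaves outside one occurrence of $u$, over all derivations and all occurrences. Any derivation of $u$ can be substituted at such an occurrence. Hence $X(u)$, $\Pi(u')$ and $\Pi(u'')$, suitably numbered, form a box. This gives $O(NS)$ boxes.

Given a plan $s$, take a derivation of $(\chi(s),\Phi(s))$ and attach a zero leaf above its root. Every internal node now has three branches, whose leaf sums lie in the three sets of its box. Thus all these boxes cover $s$.

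Each slot occurs at exactly one leaf, and each leaf carries at most one slot. Reroot the tree at the leaf carrying $*$. The set of all item slots is rich, so there is a lowest internal node whose descendant leaves carry a rich set. The box of this node is critical. □

For a plan covered by a given box, let $\alpha_1,\beta_1,\gamma_1$ denote its demands in the slots of $Y_1\cap A$, $Y_1\cap B$ and $Y_1\cap L$. Part (c) of the next lemma is the staircase property.

**Lemma 5.2.** *The plans covered by one box satisfy the following.*

*(a) They all have the same demand in $Y_1$, and they all have the same demand in $Y_2$.*

*(b) If $Y_1\cup Y_2$ meets $B\cup L$, they all have the same $j$. If it meets $L$, they also have the same $v$.*

*(c) For fixed $w$, the pair $(v,\alpha_1)$ takes at most $r+kU$ values. For fixed $v$, the pair $(w,\gamma_1)$ takes at most $p+kU$ values.*

Proof: (a) Fix one vector in $X_0$ and one in $X_2$. The first determines a module $t$, and every vector in $X_1$ must complete their demand to $h^t$. The argument for $Y_2$ is symmetric.

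(b) Fix a vector in $X_1$ or $X_2$ that selects a $B$-item or an $L$-item. Every site occurring in $X_0$ belongs to a plan with this item. The site therefore has the item's spine index, and in the case of an $L$-item it lies on the item's side path.

(c) Let $s,s'$ be covered plans with sites $(j,v,w)$ and $(j',v',w')$. Write their vectors as $z_0+z_1+z_2$ and $z_0'+z_1'+z_2'$. Exchanging $z_1$ and $z_1'$ gives valid vectors for two plans $\tilde s,\tilde s'$. It preserves the sum of the last coordinates, so

$$\Phi(s)+\Phi(s')\ge\Phi(\tilde s)+\Phi(\tilde s').$$

Put $\Delta\alpha=\alpha_1-\alpha_1'$, and define $\Delta\beta$ and $\Delta\gamma$ likewise. These three differences sum to zero by (a). Substituting (4.2) gives

$$(v-v')(\Delta\alpha-\Delta\beta)-2(w-w')\Delta\gamma\ge0. \tag{5.1}$$

Each of $\alpha_1$ and $\gamma_1$ is a constant plus at most $k$ offsets, so each takes at most $kU$ values.

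Fix $w$. If $Y_1$ meets $L$, then $v$ is constant by (b), and the first claim follows. Otherwise $\Delta\beta=-\Delta\alpha$, and (5.1) gives $(v-v')\Delta\alpha\ge0$. The pairs $(v,\alpha_1)$ then form a chain in a product of two ordered sets of sizes at most $r$ and $kU$. Such a chain has at most $r+kU$ elements.

For fixed $v$, (5.1) gives $(w-w')\Delta\gamma\le0$, and the same argument applies to the pairs $(w,-\gamma_1)$. □

## 6 Computing the Lower Bounds

We first choose offsets whose sums are well spread, using the standard fact that random sets have small Fourier coefficients.

**Lemma 6.1.** *Suppose that $q^{D/3}\ge U$ and $q^{1/3}>8\ln(4U)$. There are sets $W_z\subseteq\{0,\dots,U-1\}$ with $|W_z|=z$, for $q\le z\le U$, that have the following property. A sum of at least $D$ independent variables, each uniform on one of these sets, takes any given value with probability at most $2/U$.*

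Proof: We use Hoeffding's inequality for sampling without replacement [6]. It states that the mean of $z$ samples from a population in $[-1,1]$ differs from the population mean by at least $\delta$ with probability at most $2e^{-z\delta^2/2}$.

Choose $W_z$ uniformly at random and put $\varepsilon=q^{-1/3}$. Apply the inequality with $\delta=\varepsilon/2$ to the real and imaginary parts of each nontrivial character of $\mathbb Z_U$. The total failure probability is at most $4Ue^{-q^{1/3}/8}<1$. We can thus choose each $W_z$ so that every nontrivial character has mean at most $\varepsilon$ in absolute value on $W_z$.

By Fourier inversion, the sum takes each residue modulo $U$ with probability at most $1/U+\varepsilon^D\le2/U$. □

We also use a simpler fact. A sum of independent variables, one of which is uniform on $z$ values, takes any given value with probability at most $1/z$.

**Theorem 3.** *If $H\le n^C$ and $H$ is sufficiently large, then*

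$$DP(n,H,1)=\Omega\big(nH\min\{n^{1/2},H^{1/3}\}\big).$$

Proof: Take $|L|=k$ and

$$q=\big\lfloor\min\{\sqrt{n/(4k)},\,U^{1/3}\}\big\rfloor,\qquad r=p=q,\qquad J=\lfloor n/(4kq^2)\rfloor.$$

Since $q=\Omega(H^{1/(3C)})$ and $D=10C$, Lemma 6.1 applies for large $H$.

At each attachment point of its group, give each slot of $A\cup B$ one item for every offset in $W_{q^2}$. Likewise give each slot of $L$ one item for every offset in $W_q$. The number of non-root nodes is

$$1+kq^2+J\big((2k+1)q^2+2q\big)\le 4kJq^2\le n.$$

Draw one offset for each slot, independently and uniformly from its set. Let $\tau_1$ be a most likely value of their sum, so that it has probability at least $1/(NU)$. Define the *weight* of a plan as the probability of its tuple of offsets. A plan is determined by this tuple and its site, so all plans together have weight at least $Jq^2/(NU)$.

We claim that a critical box covers weight at most $16k/(qU^2)$.

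By Lemma 5.2(b), the index $j$ is fixed. By Lemma 5.2(a), the offset sums on $Y_1$ and $Y_2$ are fixed. Since there is only one module, the offset sum on $Y_0$ is fixed too.

Each of $Y_1,Y_2$ has at least $2D$ slots from at most one group. Hence some group has fewer than $4D$ slots in $Y_1\cup Y_2$. As $k=5D$, the set $Y_0$ contains more than $D$ item slots. Number the other two sets so that $|Y_1|\ge|Y_2|$.

*Case 1: $|Y_2|\ge D$.* Lemma 6.1 applies to all three sets. There are $q^2$ choices of $(v,w)$, so the covered weight is at most $q^2(2/U)^3$. This is at most $8/(qU^2)$ because $q^3\le U$.

Now suppose that $|Y_2|<D$. Let $G,G'$ be two groups with at least $2D$ slots each in $Y_1\cup Y_2$. Then $Y_1$ contains more than $D$ slots of each. Since $Y_1$ is not rich, $Y_2$ meets $G\cup G'$.

*Case 2: $\{G,G'\}=\{A,B\}$.* By Lemma 5.2(c), the triple $(w,v,\alpha_1)$ takes at most $q(q+kU)\le2kqU$ values. Each triple fixes the site and the offset sums on the four disjoint sets

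$$Y_1\cap A,\qquad Y_1\setminus A,\qquad Y_0,\qquad Y_2.$$

The first three contain at least $D$ item slots each. The last contains a slot with $q^2$ offsets. The covered weight is at most

$$2kqU\cdot(2/U)^3q^{-2}=16k/(qU^2).$$

*Case 3: $L\in\{G,G'\}$.* Now $v$ is fixed, and $(w,\gamma_1)$ takes at most $2kU$ values. Each pair fixes the site and the offset sums on $Y_1\cap L$, $Y_1\setminus L$, $Y_0$ and $Y_2$. The first three sets contain at least $D$ item slots each. The last contains a slot with at least $q$ offsets. The covered weight is at most

$$2kU\cdot(2/U)^3q^{-1}=16k/(qU^2).$$

This proves the claim. Covering all plans therefore takes at least $Jq^3U/(16kN)=\Omega(nqH)$ critical boxes, and Lemma 5.1 gives the theorem. □

A second choice of parameters gives the dependence on the number of modules.

**Theorem 4.** *If $n\min\{m,n\}\le H\le n^C$ and $n$ is sufficiently large, then*

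$$DP(n,H,m)=\Omega(nH\min\{m,n\}).$$

Proof: Take $|L|=1$, so that $N=2k+1$. Put $J=p=1$, $r=\lfloor n/(2\kappa)\rfloor$ and $m'=\min\{m,r\}$. Then $rm'\le H/(2\kappa)\le U$, and Lemma 6.1 applies with $q=r$.

Give each slot of $A\cup B$ one item for every offset in $W_r$. Give side path $v$ a single $L$-item, with offset $r-v$. There are $1+(2k+4)r\le n$ non-root nodes.

Draw the offsets of $A\cup B$ independently and uniformly. Their sum lies in $[0,2kU)$. Hence there is an integer $0\le\tau<2kU$ such that the sum lies in $[\tau,\tau+rm')$ with probability at least $rm'/(NU)$. Use $m'$ modules with $\tau_t=\tau+tr-1$. These numbers satisfy (4.1).

In a plan with side path $v$ and module $t$, the offsets of $A\cup B$ sum to

$$\tau+(t-1)r+v-1.$$

Plans thus correspond bijectively to the tuples whose sum lies in $[\tau,\tau+rm')$. Give each plan the probability of its tuple as its weight. The total weight is at least $rm'/(NU)$.

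Consider a critical box. Put $Y_i'=Y_i\cap(A\cup B)$, and number the sets so that $|Y_1'|\ge|Y_2'|$. The offset sums on $Y_1'$ and $Y_2'$ are fixed by Lemma 5.2(a) and (b): if the slot of $L$ lies in $Y_1\cup Y_2$, then $v$ is fixed, and so is the offset of that slot. If $|Y_2'|\ge D$, the covered weight is therefore at most $4/U^2$.

Suppose that $|Y_2'|<D$. Only $A$ and $B$ are large enough to make a set rich. So $Y_1$ contains more than $D$ slots of each, and $Y_2'$ is nonempty. One of these two groups has fewer than $2D$ slots in $Y_1$, which gives $|Y_0'|\ge k-3D\ge D$.

By Lemma 5.2(c), the triple $(t,v,\alpha_1)$ takes at most $2km'U$ values. Each triple fixes the offset sums on $Y_1\cap A$, $Y_1\cap B$, $Y_0'$ and $Y_2'$. The covered weight is at most

$$2km'U\cdot(2/U)^3r^{-1}\le16k/U^2.$$

Covering all plans takes at least $rm'U/(16kN)$ critical boxes. Lemma 5.1 completes the proof. □

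Proof of Theorem 1: Theorem 2 gives the upper bound. The assumption $H\ge n\mu$ implies both $H\ge n^{3/2}$ and $H\ge n\min\{m,n\}$. Theorems 3 and 4 then give the lower bound $\Omega\big(nH(\sqrt n+\min\{m,n\})\big)$, which is $\Omega(n\mu H)$. □

Limited Column Generation is not literally a pure dynamic program, because it subtracts computed values when it updates the dual prices. The lower bounds nevertheless apply to it.

After the pivot at node $i$, the prices in $T(i)$ sum to the optimal cost of $T(i)$. Consider the costs (4.3) with $M$ large, and let $i\notin\{0,1\}$. No cluster inside $T(i)$ can reach a load $h^t$, so this optimal cost is $(N+4)M$ times the demand of $T(i)$. All prices before the pivot at node $1$ are therefore linear forms. The value (4.4) is then a linear form minus the largest reduced cost at node $1$.

Suppose that an implementation obtains this reduced cost from the prices and costs by a fixed sequence of maximizations and additions. After a change of sign, it yields a pure dynamic program for (4.4), and this is all that the proof of Lemma 5.1 uses.

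## 7 Conclusions

For $n\mu\le H\le n^C$, we have determined the number of operations that pure dynamic programming needs for the LATN Design problem, up to a constant factor. With a fixed number of modules, the problem costs a factor $\Theta(\sqrt n)$ more than the $O(nH)$ bound for the TKP. With at least $n$ modules, the full factor $n$ in Cho's algorithm is necessary.

The bounds are asymptotic, and their constants deteriorate rapidly with $C$. They concern exact optimization and do not cover algorithms that branch on comparisons or use algebraic methods. Such methods can be faster than pure dynamic programs, as the subquadratic $(\min,+)$-convolution algorithm of Alman and Vassilevska Williams [1] shows.

For one module and $H=o(n^{3/2})$, our bounds do not meet. The complexity of pure dynamic programming in this range lies between $\Omega(nH^{4/3})$ and $O(nH\sqrt{\min\{n,H\}})$, and we leave its exact order open.
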